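# Wasserstein Mahalanobis Distances with Fewer Sensors than Latent Dimensions: Local Recovery and a Sharp Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein Mahalanobis distance of Wang, Li and Moosmüller recovers distances between latent means from Gaussian measures that have been pushed forward by an unknown diffeomorphism of $\mathbb R^n$. For point data, local invertibility of the transformation is indispensable. We show that for measure-valued data one scalar sensor can suffice, and we determine the cost of the missing coordinates.

Let $f:\mathbb R^n\to\mathbb R^d$, $d<n$, be a generic smooth map with derivatives of polynomial growth, and let the latent covariance be $\sigma^2\Sigma$. Near almost every point, and for isotropic latent neighborhoods, the rank-$n$ Wasserstein Mahalanobis distance recovers squared latent distances to fourth order. The estimate is uniform as $\sigma\to0$, up to a relative error smaller than any power of $\sigma$. Errors in the observed measures are amplified by $\sigma^{1-k}$, where $k$ is the least integer with $\binom{d+k}{d}>n$. When isotropy is known only up to a tolerance, no estimator improves this exponent. This lower bound holds on an open dense set for every such $f$ of full rank almost everywhere, generic or not. In the generic case the optimal number of samples per measure is of order $\sigma^{4-2k}$, which stays bounded exactly when $n\le d(d+3)/2$.

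*Keywords: Mahalanobis distance, Wasserstein distance, partial observations, minimax lower bounds*

*MSC: 49Q22, 62C20, 62R20*

## 1 Introduction

Local Mahalanobis distances use the spread of nearby observations to undo an unknown distortion. Singer and Coifman [9] showed that if latent points are observed through a diffeomorphism $f$, and their neighborhoods are isotropic, then a symmetrized Mahalanobis distance recovers squared latent distances to fourth order. This requires at least as many observed coordinates as latent ones, since two points on the same fiber of $f$ give the same observation.

Wang, Li and Moosmüller [13] carried the construction over to probability measures, using optimal transport displacements in place of difference vectors. They study the measures $f_\sharp\mathcal N(m,\Sigma)$, again for a diffeomorphism $f$, and recover the Euclidean theory as the covariance tends to zero. A measure, however, contains more information than a point. Even for scalar $f$, its mean, variance and skewness reflect different derivatives of $f$ at $m$. This suggests the following question:

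*How many observed coordinates does the Wasserstein Mahalanobis distance need, and what does it cost to have fewer than $n$?*

We answer it for small covariance. Let $f:\mathbb R^n\to\mathbb R^d$ with $1\le d<n$, and set
$$
\mu_m=f_\sharp\mathcal N(m,\sigma^2\Sigma),\qquad r_j=\binom{d+j}{d}-1,\qquad k=\min\{j:r_j\ge n\}. \tag{1}
$$
Thus $k\ge2$. For a scalar sensor $k=n$, and $k=2$ exactly when $n\le d(d+3)/2$.

Take two means at distance $h$, each with a symmetric isotropic neighborhood of radius $\delta=h$. Suppose that every measure is known to accuracy $\varepsilon\ll h\sigma^{k-1}$ in $W_2$. Informally, our main result (Theorem 1) says that near almost every point of a generic $f$,
$$
\frac{\delta}{\sqrt{n+2}}\,d_{\rm WM}=h+O\Big(h^3+h\sigma^M+\frac{\varepsilon}{\sigma^{k-1}}\Big)\qquad\text{for every fixed }M. \tag{2}
$$
For instance, when $\Sigma=I$, the single observable $\frac12\sum_i i x_i^2$ recovers the local geometry of $\mathbb R^n$ off the coordinate hyperplanes. The point-mass limit is therefore singular: recovery persists as $\sigma\to0$, although it is impossible at $\sigma=0$.

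Theorem 2 shows that the last term of (2) cannot be improved by another estimator, even one that knows $f$, or by another smooth sensor of full rank almost everywhere. On an open dense set we construct unit-speed flows of the latent space that move the observed measures at $W_2$-speed $O(\sigma^{k-1})$. These flows give a lower bound whenever the isotropy of the neighborhoods is known only up to a tolerance. They also give the sharp sample size $\sigma^{4-2k}$ (Corollary 2).

The closest result is the revised version of [13]. It truncates the covariance operator to rank $n$, as we do, and proves a fourth-order estimate for general parameterized measures. It assumes a third-order expansion of the displacements, whose linear part has least singular value at least $c_0$, and takes $\delta$ small in terms of $c_0$. In our setting $c_0$ is necessarily $O(\sigma^{k-1})$. We construct the required expansion approximately and obtain estimates in which $\delta$ does not depend on $\sigma$.

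Covariance operators of displacements appear in [4], and truncation in the Euclidean case is analyzed in [6]. Talmon and Coifman [11] already applied Mahalanobis distances to histograms of observations. That a few generic observables can determine a state or a parameter is the principle behind Takens' theorem [10] and its statistical relatives [14]. For $\Sigma=I$, the Fisher information of (1) is a multiple of the matrix used in sliced inverse regression. Huang, Tian and Lin [5] proved that the least eigenvalue of that matrix decays exponentially with the dimension for Gaussian-process links with output noise. Here the dimensions are fixed, and we find the exact exponent in $\sigma$. A grading of information by moments also occurs in the opposite regime of large additive noise [2].

Section 2 collects background. Section 3 proves the recovery theorem, and Section 4 proves the lower bound and its sharpness. Auxiliary proofs are in Appendix A.

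## 2 Preliminaries

### 2.1 Optimal transport and Wasserstein space

For $\mu,\nu\in\mathcal P_2(\mathbb R^d)$, choose an optimal plan $\pi$ for $W_2$ and define the displacement
$$g_\mu^\nu(x)=\int y\,d\pi(y\mid x)-x\in L^2(\mu).$$
If $\mu$ has a density, this is the optimal map minus the identity. For point clouds it is the barycentric displacement computed in [13].

We use two tools. The first follows from [1, Theorem 8.3.1]. Let $Y_t$ and $R_t$ be random vectors, $L^2$-continuous in $t$, such that $\frac d{dt}\mathbb E\chi(Y_t)=\mathbb E[\nabla\chi(Y_t)\cdot R_t]$ for all $\chi\in C_c^\infty(\mathbb R^d)$. The laws of $Y_t$ then solve the continuity equation with velocity $\mathbb E[R_t\mid Y_t]$, so
$$W_2(\operatorname{law}Y_0,\operatorname{law}Y_t)\le\int_0^t\|R_s\|_{L^2}\,ds. \tag{3}$$
The second is a known stability estimate, see [3] and [7, Section 3.1]. Its short proof is recalled in A.1.

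**Lemma 1.** *Let $T=\nabla\phi$ with $\frac12I\preceq D^2\phi\preceq2I$. For all $\mu,\nu\in\mathcal P_2(\mathbb R^d)$,*
$$\|g_\mu^\nu-(T-\mathrm{id})\|_{L^2(\mu)}\le2W_2(T_\sharp\mu,\nu).$$

We write $H$ for the Hellinger distance, $H^2=\frac12\int(\sqrt p-\sqrt q)^2$.

### 2.2 Mahalanobis distance in Wasserstein space

For a measure $\alpha$ with neighbors $\alpha_1,\dots,\alpha_K$, let
$$F_\alpha=\frac1K\sum_{i=1}^Kg_\alpha^{\alpha_i}\langle g_\alpha^{\alpha_i},\cdot\rangle_{L^2(\alpha)}.$$
Let $F_{\alpha,(n)}^\dagger$ invert $F_\alpha$ on its $n$ leading eigenvectors and vanish on their orthogonal complement. This is well defined when the $n$-th eigenvalue exceeds the next one. Following [13], set
$$d_{\rm WM}^2(\alpha,\beta)=\tfrac12\langle g_\alpha^\beta,F_{\alpha,(n)}^\dagger g_\alpha^\beta\rangle_{L^2(\alpha)}+\tfrac12\langle g_\beta^\alpha,F_{\beta,(n)}^\dagger g_\beta^\alpha\rangle_{L^2(\beta)}.$$
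The definition uses the latent dimension $n$, but not $f$, $\Sigma$ or $\sigma$.

### 2.3 Small Gaussian perturbations

Throughout, $Z\sim\mathcal N(0,I_n)$. A smooth function $w(\lambda,\sigma,x)$ is *tempered* if it and each of its derivatives grow at most polynomially in $x$, locally uniformly in the parameter $\lambda$ and in $\sigma$. It *has order $j$* if, for every $\lambda$, its Taylor series in $(\sigma,x)$ at $(0,0)$ has no terms of total degree less than $j$. For $j\ge1$, Taylor's formula then gives
$$\sigma^{-j}w(\lambda,\sigma,\sigma Z)=\int_0^1\frac{(1-t)^{j-1}}{(j-1)!}\big[(\partial_\sigma+Z\cdot\nabla_x)^jw\big](\lambda,t\sigma,t\sigma Z)\,dt. \tag{4}$$
So the left side is a smooth $L^2$-valued function of $(\lambda,\sigma)$, including at $\sigma=0$. Its value there is the Taylor term of degree $j$, evaluated at $(1,Z)$. The same is clearly true for $j=0$.

For a tempered function $w$ and a tempered vector field $\Theta$, both evaluated at $x=\sigma Z$, Gaussian integration by parts reads
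$$\mathbb E[\nabla w\cdot\Theta]=\sigma^{-2}\,\mathbb E\big[w\,(x\cdot\Theta-\sigma^2\operatorname{div}\Theta)\big]. \tag{5}$$

## 3 Approximation results for dimension-reducing transformations

Fix a positive definite $\Sigma$ and put $f_m(x)=f(m+\Sigma^{1/2}x)$, so that $\mu_m$ is the law of $f_m(\sigma Z)$. A *configuration* consists of two means $m_\alpha,m_\beta$, each with $K$ neighboring means within distance $\delta$. An *$\varepsilon$-observation* gives, for each of these $2K+2$ means $m$, a measure within $W_2$-distance $\varepsilon$ of $\mu_m$. The three assumptions in the next theorem are stated in Section 3.1.

**Theorem 1 (Main Result).** *Let $f$ satisfy Assumption 1, let it be nondegenerate at $m_0$ (Assumption 2), and let $M\ge1$ be an integer. There are $c,C>0$, depending only on $f,\Sigma,m_0,M$, with the following property.*

*Let $0<\sigma,\delta\le c$ and $0\le\varepsilon\le c\,\delta\sigma^{k-1}$. Consider a configuration with $m_\alpha,m_\beta\in B(m_0,c)$ that satisfies Assumption 3 with tolerance $\eta$, and put $h=|m_\alpha-m_\beta|$. Then $d_{\rm WM}$ is well defined for every $\varepsilon$-observation, and*
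$$\Big|\frac{\delta}{\sqrt{n+2}}\,d_{\rm WM}-h\Big|\le Ch\big(h^2+\delta^2+\eta+\sigma^M\big)+C\Big(1+\frac h\delta\Big)\frac{\varepsilon}{\sigma^{k-1}}. \tag{6}$$

**Remark 1.** The theorem is local and concerns small covariance. We do not claim that the term $h\sigma^M$ can be removed at fixed $\sigma$.

**Corollary 1 (Point-mass limit).** *In the setting of Theorem 1, with $\varepsilon=0$ and a fixed configuration,*
$$\limsup_{\sigma\to0}\Big|\frac{\delta^2}{n+2}\,d_{\rm WM}^2-h^2\Big|\le Ch^2(h^2+\delta^2+\eta).$$

*Proof.* Multiply (6) by $\delta\, d_{\rm WM}/\sqrt{n+2}+h$, which is $O(h)$ by (6). ∎

In contrast, the Euclidean Mahalanobis distance between $f(m_\alpha)$ and $f(m_\beta)$ vanishes whenever the two means lie on the same fiber of $f$.

### 3.1 Technical assumptions

**Assumption 1.** The map $f:\mathbb R^n\to\mathbb R^d$ is tempered, and its Jacobian has rank $d$ almost everywhere.

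Points where the rank is $d$ are called *regular*. Under this assumption, each $\mu_m$ has a density and moments of all orders.

By the implicit function theorem, the equation
$$x=Df_m(x)^\top\theta \tag{7}$$
has a unique small solution $x_m(\theta)\in\mathbb R^n$ for small $\theta\in\mathbb R^d$. The osculating spaces of this parameterized surface are
$$O_j(m)=\operatorname{span}\{\partial_\theta^\gamma x_m(0):1\le|\gamma|\le j\}.$$
There are $r_j$ such multi-indices, so $\dim O_j(m)\le\min\{n,r_j\}$.

**Assumption 2.** The map $f$ is *nondegenerate* at $m_0$, meaning that $\dim O_j(m_0)=\min\{n,r_j\}$ for $1\le j\le k$.

The case $j=1$ says that $m_0$ is regular. Some further condition is necessary, because $\mu_m$ depends only on $f(m)$ when $f$ is affine.

**Example 1.** Let $d=1$, $\Sigma=I$ and $f(x)=\frac12\sum_{i=1}^n i x_i^2$. Equation (7) becomes $x_i=i\theta(m_i+x_i)$, so $x_i=m_i\sum_{j\ge1}i^j\theta^j$. By Vandermonde's formula, the matrix $(m_i\,i^j)_{i,j\le n}$ is invertible exactly when all $m_i\ne0$. These are the nondegenerate points.

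**Lemma 2.** *Let $f$ be tempered. For Lebesgue-almost every polynomial map $q:\mathbb R^n\to\mathbb R^d$ of degree at most $k$, the map $f+q$ satisfies Assumption 1 and is nondegenerate on an open set of full measure.*

*Proof.* Degeneracy is an algebraic condition on the derivatives up to order $k$, so one example for each pair $(n,d)$ suffices. See A.2. ∎

**Assumption 3.** At each of the two base means, the offsets $u_1,\dots,u_K$ of the neighboring means satisfy
$$\Big\|\frac{n+2}{K\delta^2}\sum_iu_iu_i^\top-I\Big\|_2+\Big\|\frac1{K\delta^2}\sum_iu_i^{\otimes3}\Big\|_F\le\eta\le\frac12 .$$

This combines the two sampling errors used in the revised version of [13]. Uniform sampling from the ball gives $\eta=O(K^{-1/2})$ in probability. The $2n$ offsets $\pm\delta\sqrt{n/(n+2)}\,e_j$ give $\eta=0$.

### 3.2 Proof of the main result (Theorem 1)

We first construct approximate optimal maps that are smooth down to $\sigma=0$. Their linearization has singular values as small as $\sigma^{k-1}$. The key point is that the component of the displacement normal to the linearization carries the same factor $\sigma^{k-1}$. Truncation therefore selects the right directions, however small $\sigma$ is compared with $\delta$.

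Let $\mathcal Q_j$ be the space of polynomials on $\mathbb R^d$ of degree at most $j$ with zero constant term. Its dimension is $r_j$. A *regular family* is a tempered map $f_\lambda(x)\in\mathbb R^d$ such that $Df_\lambda(0)$ has rank $d$ for every $\lambda$ in an open parameter set. We write $\mu_\lambda$ for the law of $f_\lambda(\sigma Z)$, and $\partial_u$ for the derivative in $\lambda$ in the direction $u$. The main example is $f_m$ with $m$ regular.

**Lemma 3.** *Let $f_\lambda$ be a regular family and $M\ge1$. Let $V_\lambda(x)\in\mathbb R^d$ and $B_\lambda(x)\in\mathbb R^{d\times d}$ be tempered, with $B_\lambda(0)$ symmetric positive definite. There are $P\in\mathcal Q_M$ and a polynomial vector field $\Xi$ on $\mathbb R^n$, with coefficients smooth in $\lambda$ and polynomial in $\sigma$, such that*
$$x\cdot\Xi=\sigma^2\operatorname{div}\Xi,\qquad R:=V_\lambda-B_\lambda\nabla P(f_\lambda)-Df_\lambda\,\Xi\ \text{ has order }M. \tag{8}$$

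*Proof.* The Taylor terms of $R$ are removed one degree at a time by means of Hermite expansions. See A.3. ∎

By (5), a velocity of the form $Df_\lambda\,\Xi$ does not change the law of $f_\lambda(\sigma Z)$. Thus, up to $O(\sigma^M)$, every velocity acts through only $r_M$ numbers. When $V_\lambda=\partial_uf_\lambda$, we apply the lemma to a basis of directions and extend linearly, writing $P_u$ and $\Xi_u$.

**Proposition 1.** *Let $f_\lambda$ be a regular family, $\lambda_0$ a parameter and $M\ge1$. For $\lambda$ near $\lambda_0$, small $u$ and $|\sigma|\le1$, there are gradient maps $T_u=T_{\lambda,u,\sigma}$ on $\mathbb R^d$, jointly smooth in all variables, with the following properties.*

1. *$\frac12I\preceq DT_u\preceq2I$, $T_0=\mathrm{id}$, and $T_u=\mathrm{id}$ outside a fixed compact set.*
2. *$W_2((T_u)_\sharp\mu_\lambda,\mu_{\lambda+u})\le C\sigma^M|u|$ for $\sigma>0$.*
3. *Near $f_\lambda(0)$ we have $\frac d{dt}T_{tu}|_{t=0}=\nabla P_u$, where $P_u$ satisfies (8) with $V_\lambda=\partial_uf_\lambda$ and $B_\lambda=I$.*

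*Proof.* We use a deformation argument in the spirit of Moser [8]. Fix $\zeta\in C_c^\infty(\mathbb R^d)$ equal to $1$ near $f_{\lambda_0}(0)$. For small $\Psi\in\mathcal Q_M$, the map $S_\Psi=\mathrm{id}-\nabla(\zeta\Psi)$ satisfies $\frac12I\preceq DS_\Psi\preceq2I$. Apply Lemma 3 with parameter $(\lambda,\Psi)$ and
$$V=\partial_uf_\lambda,\qquad B=DS_\Psi(f_\lambda)^{-1}.$$
Put $\lambda_t=\lambda+tu$ and solve the ordinary differential equation
$$\dot\Psi_t=P_u(\lambda_t,\Psi_t,\sigma),\qquad\Psi_0=0,$$
in $\mathcal Q_M$. For small $u$ the solution exists on $[0,1]$, is $O(|u|)$, and depends smoothly on $(\lambda,u,\sigma)$.

Let $Y_t=S_{\Psi_t}\circ f_{\lambda_t}$. The chain rule gives
$$R_t:=\partial_tY_t-DY_t\,\Xi_u=DS_{\Psi_t}(f_{\lambda_t})\big[\partial_uf_{\lambda_t}-B\,\nabla(\zeta P_u)(f_{\lambda_t})-Df_{\lambda_t}\Xi_u\big].$$
For fixed $(\lambda_t,\Psi_t)$, the right side is tempered and linear in $u$. It has order $M$, since $\zeta\circ f_{\lambda_t}=1$ near $x=0$. So (4) gives $\|R_t(\sigma Z)\|_{L^2}\le C\sigma^M|u|$. By (5) and (8),
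$$\mathbb E[\nabla\chi(Y_t)\cdot DY_t\,\Xi_u]=\mathbb E[\nabla(\chi\circ Y_t)\cdot\Xi_u]=0.$$
Hence (3) yields $W_2(\mu_\lambda,(S_{\Psi_1})_\sharp\mu_{\lambda+u})\le C\sigma^M|u|$.

Set $T_u=S_{\Psi_1}^{-1}$. It is the gradient of a Legendre transform and satisfies (1) of the proposition. It is $2$-Lipschitz, which gives the second property. The third follows from $\Psi_1=P_u(\lambda,0,\sigma)+O(|u|^2)$. ∎

We now return to the family $f_m$ and relate $P_u$ to Assumption 2. Write $\bar u=\Sigma^{-1/2}u$, so that $\partial_uf_m=Df_m\,\bar u$.

**Lemma 4.** *Let $m$ be regular, and let $P_u$ satisfy (8) with $V=\partial_uf_m$ and $B=I$. At $\sigma=0$ and for $1\le j\le M$,*
$$\nabla P_u(y)=O(|y-f(m)|^j)\quad\Longleftrightarrow\quad\bar u\perp O_j(m).$$

*Proof.* At $\sigma=0$, (8) says that $x\cdot\Xi_u=0$ and
$$Df_m(x)(\bar u-\Xi_u(x))=\nabla P_u(f_m(x))+O(|x|^M).$$
Substitute $x=x_m(\theta)$ and take the inner product with $\theta$. By (7) the term with $\Xi_u$ vanishes, and
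$$\bar u\cdot x_m(\theta)=\theta\cdot\nabla P_u\big(f_m(x_m(\theta))\big)+O(|\theta|^{M+1}).$$
Here $f_m(x_m(\theta))=f(m)+S\theta+O(|\theta|^2)$, where $S=Df_m(0)Df_m(0)^\top$ is positive definite.

If $\nabla P_u=O(|y-f(m)|^j)$, the right side is $O(|\theta|^{j+1})$, which means that $\bar u\perp O_j(m)$. Otherwise the lowest nonconstant homogeneous term $p$ of $P_u(f(m)+\cdot)$ has degree at most $j$, and the right side begins with $\theta\cdot\nabla p(S\theta)$. This polynomial is nonzero. Indeed, in coordinates where $S=\operatorname{diag}(s_i)$, the operator $(S^{-1}y)\cdot\nabla$ multiplies $y^\gamma$ by $\sum_i\gamma_i/s_i>0$. So $\bar u\not\perp O_j(m)$. ∎

Apply Proposition 1 to $f_m$ with an order at least $k$, and define
$$G(u)=(T_u-\mathrm{id})(f_m(\sigma Z))\in L^2,\qquad L=D_uG(0).$$

**Lemma 5.** *Let $f$ be nondegenerate at $m_0$. For $m$ near $m_0$ and small $\sigma>0$, we have $\|Lv\|\ge c\,\sigma^{k-1}|v|$ for all $v\in\mathbb R^n$. For small $u$,*
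$$G(u)=L\,\ell_m(u)+\sigma^{k-1}b(u),\qquad b(u)\perp\operatorname{ran}L,\qquad\|b(u)\|\le C|u|^2,$$
*where $\ell_m(u)=u+\Gamma_m[u,u]+O(|u|^3)$ and the bilinear map $\Gamma_m$ is bounded and Lipschitz in $m$. All constants are independent of $\sigma$.*

*Proof.* Put $\dot g_v=\frac d{dt}T_{tv}|_{t=0}$. For a gradient field $g$, let $\pi_jg$ be its Taylor polynomial of degree $j-1$ at $f(m)$. It lies in $\nabla\mathcal Q_j\cong\mathbb R^{r_j}$. Define $A_jv=\pi_j\dot g_v$.

By Lemma 4, $A_j$ has the maximal rank $\min\{n,r_j\}$ at $(m,\sigma)=(m_0,0)$ for $j\le k$. It has the same rank nearby. The kernels therefore form a smoothly varying flag
$$\mathbb R^n=\mathcal K_0\supset\mathcal K_1\supset\dots\supset\mathcal K_k=\{0\}.$$
Choose a smoothly varying basis $v_1,\dots,v_n$ and levels $k_i\in\{1,\dots,k\}$ so that the vectors of level $j$ give a basis of $\mathcal K_{j-1}/\mathcal K_j$.

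The function $\dot g_{v_i}\circ f_m$ has order $k_i-1$. By (4),
$$Lv_i=\sigma^{k_i-1}\psi_i,$$
where $\psi_i$ is smooth down to $\sigma=0$. At $\sigma=0$, $\psi_i$ is the homogeneous polynomial $(A_{k_i}v_i)(f(m)+\cdot)$ of degree $k_i-1$, evaluated at $Df_m(0)Z$. These polynomials are independent within each level, and different levels have different degrees. Since $Df_m(0)Z$ has full support, the Gram matrix of the $\psi_i$ is invertible near $(m_0,0)$. This proves the lower bound on $L$.

The map $A_{k-1}$ is onto, so $a(u)=A_{k-1}^\dagger\pi_{k-1}(T_u-\mathrm{id})$ is smooth in $(m,u,\sigma)$ and
$$\pi_{k-1}\big(T_u-\mathrm{id}-\dot g_{a(u)}\big)=0.$$
By (4) again, $\sigma^{1-k}(G(u)-La(u))$ is smooth down to $\sigma=0$. Decompose it as $\sum_ic_i(u)\psi_i+b(u)$, with $b(u)$ orthogonal to every $\psi_i$. Both $c_i$ and $b$ are smooth, because the Gram matrix is invertible. The asserted decomposition holds with
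$$\ell_m(u)=a(u)+\sum_i\sigma^{k-k_i}c_i(u)\,v_i,$$
which is also smooth in $(m,u,\sigma)$ down to $\sigma=0$.

Finally, $G(0)=0$ and $D_uG(0)=L$. For $\sigma>0$ this forces $\ell_m(0)=0$, $D\ell_m(0)=I$, $b(0)=0$ and $Db(0)=0$. Taylor's theorem in $u$ completes the proof. ∎

The next perturbation estimate involves only the least singular value. This matters because the condition number of $L$ is unbounded as $\sigma\to0$.

**Lemma 6.** *Let $\Pi$ be the orthogonal projection onto an $n$-dimensional subspace of a Hilbert space $\mathcal H$, and let $X:\mathbb R^K\to\mathcal H$ be linear. Suppose that $\Pi X$ has $n$-th singular value $s>0$ and that $\tau=\|(I-\Pi)X\|/s<1$. Then $(XX^*)_{(n)}^\dagger$ is well defined. For $g\in\mathcal H$ and $w=(\Pi X)^\dagger g$,*
$$\Big|\langle g,(XX^*)^\dagger_{(n)}g\rangle^{1/2}-|w|\Big|\le2\tau^2|w|+\frac\tau s\|(I-\Pi)g\|.$$

*Proof.* See A.4. ∎

*Proof of the main result, Theorem 1.* Use Proposition 1 with order $M+k-1$, and put
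$$\rho=\varepsilon\sigma^{1-k},\qquad\mathcal E=\eta+\delta^2+\sigma^M+\rho/\delta.$$

*Observed displacements.* Work at $m=m_\alpha$. Let $\hat\mu$ and $\hat\nu$ be the observed versions of $\mu_m$ and $\mu_{m+u}$. Lemma 1 and the triangle inequality give
$$\|g_{\hat\mu}^{\hat\nu}-(T_u-\mathrm{id})\|_{L^2(\hat\mu)}\le6\varepsilon+C\sigma^{M+k-1}|u|.$$
Choose a probability space carrying $Z$ and $\hat Y\sim\hat\mu$ with $\|\hat Y-f_m(\sigma Z)\|_{L^2}\le\varepsilon$. Let $\mathcal H$ be its space of square-integrable random vectors in $\mathbb R^d$. Composition with $\hat Y$ embeds $L^2(\hat\mu)$ isometrically in $\mathcal H$, and it preserves the truncated quadratic form. Since $T_u-\mathrm{id}$ is $1$-Lipschitz,
$$\|g_{\hat\mu}^{\hat\nu}(\hat Y)-G(u)\|\le C\sigma^{k-1}(\rho+\sigma^M|u|).$$
By Lemma 5, $g_{\hat\mu}^{\hat\nu}(\hat Y)=L\hat\ell+\sigma^{k-1}\hat b$ with $\hat b\perp\operatorname{ran}L$ and
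$$|\hat\ell-\ell_m(u)|\le C(\rho+\sigma^M|u|),\qquad\|\hat b\|\le C(|u|^2+\rho+\sigma^M|u|). \tag{9}$$

*The covariance operator.* Apply (9) to the neighbors, and let $\hat C=\frac1K\sum_i\hat\ell_i\hat\ell_i^\top$. The expansion of $\ell_m$ shows that $\hat C$ equals $\frac1K\sum_iu_iu_i^\top$, plus a bounded linear function of $\frac1K\sum_iu_i^{\otimes3}$, plus $O(\delta^4+\delta^2\sigma^M+\delta\rho)$. Therefore
$$\Big\|\frac{n+2}{\delta^2}\hat C-I\Big\|_2\le\min\Big\{C\mathcal E,\ \tfrac12+C(\delta+\sigma^M+\rho/\delta)\Big\}.$$
For small $c$, the second entry is at most $3/4$.

Let the columns of $X$ be the embedded neighbor displacements divided by $\sqrt K$, and let $\Pi$ project onto $\operatorname{ran}L$. Then $\Pi X=K^{-1/2}L\,[\hat\ell_1,\dots,\hat\ell_K]$. In the notation of Lemma 6,
$$s\ge C^{-1}\delta\sigma^{k-1},\qquad\tau\le C(\delta+\sigma^M+\rho/\delta)\le\tfrac12,\qquad\tau^2\le C\mathcal E.$$

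*One endpoint.* Take $u=m_\beta-m_\alpha$, and let $g$ be the corresponding displacement. Then $|w|^2=\hat\ell^\top\hat C^{-1}\hat\ell$. Put $q_\alpha=\frac\delta{\sqrt{n+2}}\langle g,(XX^*)_{(n)}^\dagger g\rangle^{1/2}$. Lemma 6 gives
$$\big|q_\alpha-|\hat\ell|\big|\le C\mathcal E|\hat\ell|+C\tau(h^2+\rho+\sigma^Mh).$$
Using (9) and $\tau h^2\le h(\tau^2+h^2)$, we obtain
$$q_\alpha=|\ell_{m_\alpha}(u)|+O(\mathrm{Err}),\qquad\mathrm{Err}=h(\mathcal E+h^2)+\rho.$$
In the same way, $q_\beta=|\ell_{m_\beta}(-u)|+O(\mathrm{Err})$.

*Symmetrization.* If $h=0$ we are done. Otherwise let $\kappa=u\cdot\Gamma_{m_\alpha}[u,u]/h=O(h^2)$. Since $\Gamma_m$ is Lipschitz in $m$,
$$q_\alpha=h+\kappa+O(\mathrm{Err}),\qquad q_\beta=h-\kappa+O(\mathrm{Err}).$$
The root mean square of $q_\alpha$ and $q_\beta$ is thus $\sqrt{h^2+\kappa^2}+O(\mathrm{Err})=h+O(\mathrm{Err})$. This is (6). ∎

## 4 Lower bounds

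Let $K$ be a multiple of $2n$. Let $\mathcal C$ be the set of configurations of radius $\delta$ that satisfy Assumption 3 with tolerance $\eta$ and have
$$m_\alpha,m_\beta\in B(m_0,h),\qquad h/2\le|m_\alpha-m_\beta|\le h.$$
The next theorem does not require nondegeneracy.

**Theorem 2 (Lower bound).** *Let $f$ satisfy Assumption 1. There is an open dense set $\Omega\subset\mathbb R^n$, containing all nondegenerate points, such that each $m_0\in\Omega$ admits $c>0$ with the following property. Let $0<\sigma,h,\delta,\eta\le c$. Consider any estimator of $|m_\alpha-m_\beta|$, which may depend on $f$, $\Sigma$ and $\sigma$.*

*(i) If the estimator receives an $\varepsilon$-observation, then for some configuration in $\mathcal C$ and some such observation its error is at least*
$$c\min\{h,\ \eta,\ \varepsilon\sigma^{1-k}\}.$$

*(ii) If it receives $N$ independent samples from each of the $2K+2$ measures, then for some configuration in $\mathcal C$, with probability at least $1/3$, its error is at least*
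$$c\min\{h,\ \eta,\ \sigma^{2-k}/\sqrt{KN}\}.$$

**Remark 2.** The tolerance $\eta$ appears because the proof moves a whole neighborhood and distorts it slightly. The theorem makes no claim about neighborhoods that are known to be exactly isotropic.

### 4.1 Proof of the lower bound (Theorem 2)

**Proposition 2.** *Let $f$ satisfy Assumption 1. There is an open dense set $\Omega$, containing all nondegenerate points, with the following property. For each $m_0\in\Omega$ there is a unit vector field $v(m,\sigma)$, smooth near $(m_0,0)$, whose flow $\varphi_t$ satisfies*
$$W_2(\mu_m,\mu_{\varphi_t(m)})\le Ct\sigma^{k-1},\qquad H(\mu_m,\mu_{\varphi_t(m)})\le Ct\sigma^{k-2}$$
*for $m$ near $m_0$ and small $t,\sigma>0$.*

*Proof. The vector field.* On the regular set, apply Lemma 3 with $M=k-1$, $V=\partial_uf_m$ and $B=I$. The map $u\mapsto P_u$ is an $r_{k-1}\times n$ matrix $A(m,\sigma)$, smooth in $m$ and polynomial in $\sigma$. Recall that $r_{k-1}<n$. Let $\Omega$ be the set of regular $m_0$ such that $Av=0$ has a smooth unit solution near $(m_0,0)$. This set is open. It contains every nondegenerate point, because $A(m_0,0)$ is onto there by Lemma 4.

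For density, take an open ball $U$ of regular points, and let $r<n$ be the largest rank of $A$ on $U\times\mathbb R$. If $r=0$, any constant field works. Otherwise choose an $r\times r$ minor that is not identically zero, and adjoin one more column. The signed maximal minors of this submatrix, completed by zeros, form a vector $w(m,\sigma)\not\equiv0$. We have $Aw=0$ because all minors of size $r+1$ vanish.

The vector $w$ is polynomial in $\sigma$. Divide it by the largest power of $\sigma$ that divides it on $U$. Then $w(m_0,0)\ne0$ for some $m_0\in U$, and $v=w/|w|$ shows that $m_0\in\Omega$.

*The Wasserstein bound.* Since $P_v=0$, (8) says that $R=Df_m(\bar v-\Xi_v)$ has order $k-1$. Along a flow line $m=m_t$, (5) gives
$$\frac d{dt}\mathbb E\chi(f_m)=\mathbb E[\nabla\chi(f_m)\cdot Df_m\bar v]=\mathbb E[\nabla\chi(f_m)\cdot R]. \tag{10}$$
The first bound follows from (3) and (4).

*The Hellinger bound.* Choose a cutoff $\omega(x)$, equal to $1$ near $0$, such that $Df_m$ has rank $d$ on its support for all $m$ near $m_0$. Put
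$$\Theta=\omega\,(Df_m)^\dagger R+(1-\omega)(\bar v-\Xi_v).$$
This field is tempered, has order $k-1$, and satisfies $Df_m\Theta=R$. By (5), the right side of (10) equals $\mathbb E[\chi(f_m)\,s_t]$, where
$$s_t=\sigma^{-2}(x\cdot\Theta-\sigma^2\operatorname{div}\Theta)\big|_{x=\sigma Z}.$$
The expression in parentheses has order $k$, so $\|s_t\|_{L^2}\le C\sigma^{k-2}$.

The density of $\mu_{m_t}$ with respect to the fixed measure $\mu_{m_0}$ is
$$p_t(y)=\mathbb E\big[e^{b_t\cdot Z-|b_t|^2/2}\,\big|\,f_{m_0}(\sigma Z)=y\big],\qquad b_t=\Sigma^{-1/2}(m_t-m_0)/\sigma.$$
For almost every $y$ it is positive and smooth in $t$, since the conditional law of $Z$ has all exponential moments. Comparing with (10) gives $\dot p_t/p_t=\mathbb E[s_t\mid f_{m_t}(\sigma Z)=y]$. Hence $\|\partial_t\sqrt{p_t}\|_{L^2(\mu_{m_0})}\le\frac12\|s_t\|_{L^2}$. Integration in $t$ proves the second bound. ∎

*Proof of Theorem 2.* For small $t$ we have $t/2\le|\varphi_t(m_0)-m_0|\le t$ and $D\varphi_t=I+O(t)$, uniformly in $\sigma$. Let $e$ be the unit vector along $\varphi_t(m_0)-m_0$.

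In the first configuration, take $m_\beta=m_0$ and $m_\alpha=m_0-\frac h2e$. At both means use the offsets $\pm\delta\sqrt{n/(n+2)}\,e_j$, each repeated $K/2n$ times. To obtain the second configuration, apply $\varphi_t$ to $m_\beta$ and to all its neighbors. The offsets change by $O(t\delta)$. So both configurations lie in $\mathcal C$ if $t\le c'\min\{h,\eta\}$ with $c'$ small. Their latent distances differ by at least $t/2$.

For (i), require also $t\le c'\varepsilon\sigma^{1-k}$. By Proposition 2, the exact measures of the first configuration are an $\varepsilon$-observation of both. The error is at least $t/4$ for one of the two.

For (ii), require instead $t\le c'\sigma^{2-k}/\sqrt{KN}$. The squared Hellinger distance is subadditive under products, so the two laws of the data satisfy $H^2\le C(K+1)Nt^2\sigma^{2k-4}$. Their total variation distance is at most $\sqrt2H\le1/3$. By Le Cam's two-point argument [12, Chapter 2], the error is at least $t/4$ with probability at least $(1-\frac13)/2$ under one of them.

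In each case, take the largest admissible $t$. ∎

### 4.2 Sharpness

To match part (ii), we smooth each point cloud before computing $d_{\rm WM}$.

**Proposition 3.** *For each integer $M\ge1$ there is an estimator $\hat\mu$, which uses only $M$ and the sample, with the following property. Let $f$ be tempered and $m_0$ regular. For $m$ near $m_0$ and small $\sigma,a>0$, a sample of $N$ independent points from $\mu_m$ gives*
$$W_2(\hat\mu,\mu_m)\le C\sigma(a+\sigma^M)$$
*with probability at least $1-C/(Na^2)$.*

*Proof.* The estimator fits a polynomial image of a Gaussian by the method of moments. Its bias is controlled by Proposition 1. See A.5. ∎

**Corollary 2 (Sharp thresholds).** *Let $f$ satisfy Assumption 1 and be nondegenerate at $m_0$, and fix a multiple $K$ of $2n$. There are $c,C>0$ such that the following holds whenever $0<\sigma\le\delta=\eta=h\le c$ and $Ch^2\le\Delta\le ch$.*

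*(i) From $\varepsilon$-observations, error at most $\Delta$ on all of $\mathcal C$ is attained by $\delta\,d_{\rm WM}/\sqrt{n+2}$ if $\varepsilon\le c\Delta\sigma^{k-1}$. No estimator attains it if $\varepsilon\ge C\Delta\sigma^{k-1}$.*

*(ii) From samples, error at most $\Delta$ with probability at least $3/4$, on all of $\mathcal C$, is attained by $\delta\,d_{\rm WM}/\sqrt{n+2}$ applied to the smoothed clouds if $N\ge C\Delta^{-2}\sigma^{4-2k}$. No estimator attains it if $N\le c\Delta^{-2}\sigma^{4-2k}$.*

*Proof.* The negative statements follow from Theorem 2. Theorem 1 with $M=1$ bounds the error by $C'(h^2+\varepsilon\sigma^{1-k})$, which proves (i).

For (ii), apply Proposition 3 to every cloud, with $M=k$ and with $a$ a large multiple of $\sqrt{K/N}$. This $a$ is small, because $k\ge2$ gives $N\ge C\Delta^{-2}$. With probability at least $3/4$, we obtain an $\varepsilon$-observation with
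$$\varepsilon\sigma^{1-k}\le C'(\sigma^{2-k}N^{-1/2}+\sigma^2).$$
Since $\sigma^2\le h^2$, the same error bound completes the proof. ∎

For fixed $h$ and $\Delta$, a scalar sensor therefore needs a sample size of order $\sigma^{4-2n}$. The sample size stays bounded as $\sigma\to0$ exactly when $k=2$, that is, when $d\ge(\sqrt{8n+9}-3)/2$.

## Appendix A Proofs

### A.1 Proof of Lemma 1

Let $D(x,y)=\phi(x)+\phi^*(y)-x\cdot y$. Since $\frac12I\preceq D^2\phi^*\preceq2I$,
$$\tfrac14|y-T(x)|^2\le D(x,y)\le|y-T(x)|^2.$$
An optimal plan $\pi$ minimizes $\int D$ among the couplings of $\mu$ and $\nu$. Compare it with the coupling obtained by applying $T^{-1}$ to the first coordinate of an optimal plan between $T_\sharp\mu$ and $\nu$. This gives $\int|y-T(x)|^2\,d\pi\le4W_2^2(T_\sharp\mu,\nu)$. Jensen's inequality completes the proof. ∎

### A.2 Proof of Lemma 2

Solving (7) by iteration shows that $\partial^\gamma x_m(0)$ is a polynomial in the derivatives of $f_m$ at $0$ of order at most $|\gamma|$. The degenerate $k$-jets therefore form an algebraic set. We show that it is proper.

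Choose a set $\mathcal I$ of $n$ multi-indices in $d$ variables, consisting of all those with $1\le|\gamma|<k$ and some with $|\gamma|=k$. Index the coordinates of $\mathbb R^n$ by $\mathcal I$, and let $x'\in\mathbb R^d$ collect those with $|\gamma|=1$. Consider
$$f_m(x)=x'+\sum_{\gamma\in\mathcal I,\ |\gamma|\ge2}x_\gamma\,\nabla_{x'}\big((x')^\gamma\big),$$
a polynomial map of degree $k$. Equation (7) gives $x'=\theta+O(|\theta|^2)$. For $|\gamma|\ge2$ it gives
$$x_\gamma=\theta\cdot\nabla_{x'}\big((x')^\gamma\big)=|\gamma|\,\theta^\gamma+O(|\theta|^{|\gamma|+1}).$$
So the vectors $\partial^\gamma x_m(0)$, $\gamma\in\mathcal I$, form a triangular matrix with nonzero diagonal. This jet is nondegenerate.

For each $m$, the $k$-jet of $(f+q)_m$ at $0$ is an invertible affine function of $q$. It is therefore nondegenerate for almost every $q$. By Fubini's theorem, almost every $f+q$ is nondegenerate at almost every $m$. Nondegeneracy is an open condition and implies regularity. ∎

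### A.3 Proof of Lemma 3

*The linear problem.* Let $J\in\mathbb R^{d\times n}$ have rank $d$, and let $B$ be symmetric positive definite. We claim that every polynomial map $V:\mathbb R^n\to\mathbb R^d$ of degree at most $j$ can be written as
$$V(z)=B\nabla p(Jz)+J\xi(z),\qquad p\in\mathcal Q_{j+1},\quad\deg\xi\le j,\quad z\cdot\xi=\operatorname{div}\xi. \tag{11}$$
After a rotation, $z=(z',z'')$ and $Jz=Az'$ with $A$ invertible. Since $B$ is positive definite, there is a unique $p\in\mathcal Q_{j+1}$ such that
$$\mathbb E\big[(V(Z)-B\nabla p(JZ))\cdot\nabla q(JZ)\big]=0\qquad\text{for all }q\in\mathcal Q_{j+1}.$$
Put $\xi'=A^{-1}(V-B\nabla p(Jz))$ and $w=z'\cdot\xi'-\operatorname{div}_{z'}\xi'$. Then $\deg w\le j+1$. Integration by parts shows that $w(Z)$ is orthogonal to all polynomials of degree at most $j+1$ in the first $d$ coordinates.

Hence every Hermite polynomial $\mathrm{He}_\gamma$ in the expansion of $w$ has $\gamma_i\ge1$ for some $i>d$. Using $\mathrm{He}_\gamma=(z_i-\partial_i)\mathrm{He}_{\gamma-e_i}$, we find $\xi''$ of degree at most $j$ with $z''\cdot\xi''-\operatorname{div}_{z''}\xi''=-w$. Then $\xi=(\xi',\xi'')$ satisfies (11).

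The map $(p,\xi)\mapsto V$ is thus a surjection between fixed finite-dimensional spaces, and it depends smoothly on $(J,B)$. Its Moore–Penrose inverse selects a solution that is smooth in $(J,B,V)$.

*The induction.* Start with $P=0$ and $\Xi=0$. Suppose that $R$ has order $j<M$. Its Taylor term of degree $j$ has the form $\sigma^jV_j(x/\sigma)$ with $\deg V_j\le j$. Solve (11) for $V_j$, with $J=Df_\lambda(0)$ and $B=B_\lambda(0)$. Add
$$\sigma^{j+1}p\Big(\frac{y-f_\lambda(0)}\sigma\Big)\ \text{ to }P(y),\qquad\sigma^j\xi\Big(\frac x\sigma\Big)\ \text{ to }\Xi(x),$$
and remove the constant term of $P$. By the degree bounds, both additions are polynomial in $\sigma$. The identity $x\cdot\Xi=\sigma^2\operatorname{div}\Xi$ is preserved.

Since $f_\lambda(x)-f_\lambda(0)=Jx+O(|x|^2)$, the change in $R$ is $-\sigma^jV_j(x/\sigma)$ plus a function of order $j+1$. So the new $R$ has order $j+1$. ∎

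### A.4 Proof of Lemma 6

Write $X_0=\Pi X$ and $X_1=X-X_0$. We have $X^*X\succeq X_0^*X_0$, and $X_0$ has rank $n$. The singular values of $X$ therefore satisfy
$$s_n(X)\ge s>\tau s\ge s_{n+1}(X).$$
So the rank-$n$ truncation $X_{(n)}$ is well defined, and $\langle g,(XX^*)_{(n)}^\dagger g\rangle=|X_{(n)}^\dagger g|^2$. Let $Q=X_{(n)}^\dagger X$ be the projection onto the $n$ leading right singular vectors.

Write $g=Xw+e$, where $e=(I-\Pi)g-X_1w$. Since $\Pi e=0$, we have $X^*e=X_1^*e$. Hence
$$|X_{(n)}^\dagger e|=|(X^*X)_{(n)}^\dagger X_1^*e|\le\frac\tau s\|e\|\le\frac\tau s\|(I-\Pi)g\|+\tau^2|w|.$$
Next, $w=X_0^*v=X^*v$ for some $v\in\operatorname{ran}\Pi$ with $\|v\|\le|w|/s$. Thus $|(I-Q)w|\le s_{n+1}(X)\|v\|\le\tau|w|$. By Pythagoras' theorem,
$$(1-\tau^2)|w|\le|Qw|\le|w|.$$
The lemma follows from $X_{(n)}^\dagger g=Qw+X_{(n)}^\dagger e$. ∎

### A.5 Proof of Proposition 3

*The estimator.* Let $Z'\sim\mathcal N(0,I_d)$. For $\phi\in\mathcal Q_{M+1}$, let $\nu_\phi$ be the law of $\nabla\phi(Z')$. Let $\mathcal M(\nu)\in\mathbb R^{r_{M+1}}$ list the moments of $\nu$ of orders $1$ to $M+1$. At $\phi_0=|z|^2/2$, the derivative of $\phi\mapsto\mathcal M(\nu_\phi)$ is
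$$\psi\mapsto\big(\mathbb E[(\nabla z^\gamma\cdot\nabla\psi)(Z')]\big)_\gamma.$$
This is a Gram matrix of independent fields, so it is invertible. The moment map is therefore a bi-Lipschitz diffeomorphism on a neighborhood $\mathcal U$ of $\phi_0$.

Standardize the sample by its mean and the symmetric inverse square root of its covariance. Find $\hat\phi\in\mathcal U$ such that $\nu_{\hat\phi}$ has the moments of the standardized sample. Let $\hat\mu$ be the image of $\nu_{\hat\phi}$ under the inverse of the standardizing map. If either step is undefined, return the empirical measure.

*Sampling error.* Let $Y=(f_m(\sigma Z)-f(m))/\sigma$ and $J=Df_{m_0}(0)$. In every $L^p$ with $p<\infty$, we have $Y=JZ+O(\sigma+|m-m_0|)$. By Chebyshev's inequality, with probability at least $1-C/(Na^2)$, the sample moments of $Y$ up to order $M+1$ are within $a$ of their expectations.

Fix such a sample. In the variable $Y$, its standardizing map is $Y\mapsto AY+b$, where $A$ is close to $A_0=(JJ^\top)^{-1/2}$ and $b$ is close to $0$. Holding $A$ and $b$ fixed, let $\nu$ be the law of $AY+b$. The moments of the standardized sample are within $Ca$ of $\mathcal M(\nu)$.

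*Approximation error.* Consider the regular family
$$f_{(m,t,A)}(x)=A\,\frac{f_m(tx)-f(m)}t,$$
extended smoothly to $t=0$. At the parameter $(m_0,0,A_0)$ it sends $sZ$ to a vector distributed as $sZ'$. For a small fixed $t_0>0$ and $s=\sigma/t_0$, we have $f_{(m,t_0,A)}(sZ)=sAY$. Proposition 1, with order $M+1$ and noise level $s$, gives a gradient map $T$ such that
$$W_2\big(\operatorname{law}(AY),\ \operatorname{law}(T(sZ')/s)\big)\le C\sigma^M.$$
This bound and the derivatives of $T$ are uniform in $m$, $A$ and $\sigma$.

Let $\tilde T$ be the Taylor polynomial of $T$ of degree $M$ at $0$. It is a gradient, so $\nabla\phi(z)=b+\tilde T(sz)/s$ defines $\phi\in\mathcal Q_{M+1}$. Taylor's theorem gives $W_2(\nu,\nu_\phi)\le C\sigma^M$.

The nonlinear coefficients of $\nabla\phi$ are $O(s)$, and its linear part is $DT(0)$. Its constant term is within $O(s)$ of the mean of $\nu$, which is $O(a)$. Hence $\phi$ is as close to $\phi_0$ as we wish, if we first take $t_0$ small and then take $\sigma$, $a$ and $|m-m_0|$ small.

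*Conclusion.* Both $\nu$ and $\nu_\phi$ have bounded moments of all orders, so the Cauchy–Schwarz inequality gives $|\mathcal M(\nu)-\mathcal M(\nu_\phi)|\le C\sigma^M$. Therefore $\hat\phi$ exists and $|\hat\phi-\phi|\le C(a+\sigma^M)$. It follows that $W_2(\nu_{\hat\phi},\nu)\le C(a+\sigma^M)$. The inverse of the standardizing map, $z\mapsto f(m)+\sigma A^{-1}(z-b)$, is $C\sigma$-Lipschitz. It sends $\nu$ to $\mu_m$ and $\nu_{\hat\phi}$ to $\hat\mu$, which proves the bound. ∎
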